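\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\LARGE \bf Spurious Minima of the Integral Bellman Error in Continuous-time LQR:
Sharp Thresholds in Order and Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gie{\ss}ler, Malan and Hohmann compute the optimal gain of the continuous-time Linear Quadratic Regulator (LQR) by a gradient flow of the Bellman error, which sums the residual of the Hamilton-Jacobi-Bellman (HJB) equation over $n$ linearly independent test states. Like the LQR cost, this error is stationary at only one stabilizing gain. We study how far this property extends to the integral form of the HJB equation with horizon $T$, whose residual interpolates between the Bellman error ($T\to0$) and the LQR cost ($T\to\infty$). The plant is assumed controllable and the cost detectable.
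For $n\le2$ states, the stationary point is unique for all horizons and test states. For every single-input plant with $n\ge3$, almost every stabilizing gain is a strict local minimizer for each sufficiently short horizon and suitably chosen test states. If the optimal closed-loop poles have real part at most $-\alpha$, uniqueness holds for all test states once $T\ge(2n+n^{1/3})/\alpha$. We prove a matching lower bound, attained by chains of integrators: the factor $2$ cannot be reduced as $n\to\infty$.
\end{abstract}

\section{Introduction}
Gradient methods solve the Linear Quadratic Regulator (LQR) problem because its cost, although nonconvex, has a single stationary point among the stabilizing gains. In \cite{gmh}, the same property was obtained for a second objective. The value function of the current gain is inserted into the Hamilton-Jacobi-Bellman (HJB) equation, and the residual is summed over a basis of test states. The gradient flow of this \emph{Bellman error} converges to the optimal gain from every stabilizing one.

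Reinforcement Learning (RL) in continuous time often replaces differential Bellman equations by integral ones over an interval of length $T$ \cite{vrabie,gth}. The integral form of the HJB equation compares a value function with the best cost attainable by a lookahead of length $T$, as in model predictive control \cite{bertsekas}. Its residual yields the objective of \cite{gmh} as $T\to0$ and the LQR cost as $T\to\infty$. Since neither limit has spurious stationary points, one might expect the result of \cite{gmh} to hold for every $T$. We show that it does not, and we locate the order and the horizon at which the guarantee breaks down.

\subsubsection*{Literature review}
Uniqueness of the stationary point and gradient dominance of the LQR cost are treated in \cite{fazel} for discrete time and in \cite{bu,mohammadi,sontag} for continuous time. Together with \cite{gmh}, which is the closest work to ours, these papers cover the two limiting horizons. Recent examples of spurious minima in linear quadratic control restrict the controller, for instance to one gain shared by two plants \cite{shakeri} or to a reduced order \cite{zheng}. In our examples, the state feedback is unrestricted.

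For Markov decision processes, the one-step optimality residual is minimized over policies in \cite{geist} and over action-value functions in \cite{lee}, where the stationary point is shown to be unique in the tabular case. It is also known that soft updates towards a multi-step greedy policy need not improve the policy \cite{efroni}. We are not aware of earlier results on the stationary points of the gain-parametrized LQR residual for $0<T<\infty$.

Four of our tools are classical. They are the solution of the Riccati differential equation through the closed-loop Gramian \cite{callier}, the Chandrasekhar factorization of its derivative \cite{kailath}, a scaling criterion for $2\times2$ matrices \cite{mills}, and a finite-range inequality for exponential sums of the kind studied in \cite{erdelyi}. We prove the versions that we need.

\subsubsection*{Contributions}
For controllable plants with detectable cost, we prove the following about the integral Bellman error.
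\begin{enumerate}
\item With at most two states, the optimal gain is the only stationary point, for any number of inputs, any horizon and any test states (Theorem~\ref{thm:two}).
\item If the minimal polynomial of the optimal closed loop has degree at least three, then every sufficiently short horizon admits test states with a spurious local minimizer. For one input, this covers all plants with $n\ge3$ states, and the minimizer can be placed at almost any stabilizing gain (Theorem~\ref{thm:short}).
\item Consider all problems with $n$ states whose optimal closed-loop poles have real part at most $-\alpha$. The horizon beyond which none of them has a spurious stationary point, for any test states, is $(2+o(1))n/\alpha$ (Theorems~\ref{thm:long} and~\ref{thm:sharp}).
\end{enumerate}

\subsubsection*{Paper Organization}
After the preliminaries below, Section~\ref{sec:form} defines the error and puts it in closed form. Section~\ref{sec:main} proves the four theorems, Section~\ref{sec:ex} works out a three-state example, and Section~\ref{sec:conc} concludes.

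\subsubsection*{Notation}
The symbols $\succ$ and $\succeq$ denote the definite and semidefinite order of symmetric matrices and self-adjoint operators. The norm $\|\cdot\|$ is the Euclidean or $L^2$ norm, or the operator norm that it induces. We write $\hat y$ for the Laplace transform of $y$ and $\delta_{ij}$ for the Kronecker symbol. A matrix is Hurwitz (Schur) if its eigenvalues lie in the open left half-plane (open unit disk). We regard $L^2(0,\eta)$ as a subspace of $L^2:=L^2(0,\infty)$.

\subsection{Preliminaries}
\subsubsection{Linear Quadratic Regulator}
Consider $\dot x=Ax+Bu$ with $x\in\R^n$, $u\in\R^m$ and stage cost $x^\top Qx+u^\top Ru$, where $Q\succeq0$ and $R\succ0$. Let $A_K=A-BK$ and $\mathcal K=\{K:A_K\text{ is Hurwitz}\}$. The value matrix $P_K$ of $K\in\mathcal K$ solves
\begin{equation}\label{eq:lyap}
A_K^\top P_K+P_KA_K+Q+K^\top RK=0 .
\end{equation}
Define $\mathcal R(P)=A^\top P+PA-PBR^{-1}B^\top P+Q$. If $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable, then $\mathcal R(P)=0$ has exactly one solution $P^*\succeq0$. It is also the only symmetric solution for which $K^*=R^{-1}B^\top P^*$ is stabilizing, and $P_K\succeq P^*$ on $\mathcal K$ \cite{lancaster}. We denote the optimal closed loop by
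\[ F:=A-BK^* . \]

\subsubsection{Bellman Error}
Let $x_1,\dots,x_n$ be linearly independent \emph{test states} and put $W=\sum_jx_jx_j^\top$. Every $W\succ0$ has this form. The Bellman error of \cite{gmh} is $-\tr(W\mathcal R(P_K))$, where \cite{gmh} takes the standard basis, so that $W=I$.

\subsubsection{Integral HJB Equation}
Let $\Pi_t$ solve $\dot\Pi_t=\mathcal R(\Pi_t)$ with $\Pi_0=P\succeq0$. Then $x(0)^\top\Pi_Tx(0)$ is the minimum over all inputs of
\[
\int_0^T\bigl(x^\top Qx+u^\top Ru\bigr)\dd t+x(T)^\top Px(T).
\]
The integral form of the HJB equation is therefore $P=\Pi_T$.

\section{Problem Formulation and Analytic Properties}
\label{sec:form}
The following assumption is in force in all statements.

\begin{assumption}\label{ass}
The pair $(A,B)$ is controllable, and $(A,\sqrt Q)$ is detectable.
\end{assumption}

\begin{definition}[Integral Bellman error]
For $T>0$, $W\succ0$ and $K\in\mathcal K$, let $\Pi_0=P_K$ and
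\begin{equation}\label{eq:def}
e_{K,T}=\tr(WM),\qquad M=P_K-\Pi_T .
\end{equation}
A stationary point or local minimizer of $K\mapsto e_{K,T}$ is \emph{spurious} if it differs from $K^*$.
\end{definition}

\begin{remark}
As in \cite{gmh}, we measure the residual of the optimality equation. Policy iteration in integral RL uses the evaluation equation of a fixed policy, whose residual at $P_K$ is zero. Our results do not concern that algorithm.
\end{remark}

Linear changes of the state and input coordinates act invertibly on $K$ and $W$ and preserve the value of \eqref{eq:def}. Hence they preserve stationary points and local minimizers. The Gramian $G$ defined by $FG+GF^\top+BR^{-1}B^\top=0$ is positive definite, so in the proofs we may choose coordinates with $R=I$ and $G=I$. This gives
\begin{equation}\label{eq:norm}
R=I,\qquad F+F^\top+BB^\top=0 .
\end{equation}
We may also rescale time. Replacing $(A,B,T)$ by $(\lambda A,\lambda B,T/\lambda)$ with $\lambda>0$ multiplies $F$ by $\lambda$ and divides the error by $\lambda$.

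\subsection{Analytic Properties of the Integral Bellman Error}
Assume \eqref{eq:norm}. To $K\in\mathcal K$ we assign
\[
\Delta=P_K-P^*,\quad E=K-B^\top P_K,\quad C=E(I+\Delta)^{-1}.
\]
For any $C\in\R^{m\times n}$, we set
\[
\Omega_t=\int_t^\infty \ee^{F^\top s}C^\top C\ee^{Fs}\dd s,\qquad Z_t=I-\Omega_t ,
\]
and we abbreviate $\Omega=\Omega_0$ and $Z=Z_0$.

\begin{lemma}\label{lem:coord}
The maps $K\mapsto E$ and $K\mapsto C$ are analytic diffeomorphisms from $\mathcal K$ onto $\R^{m\times n}$ and onto $\mathcal C=\{C:\Omega\prec I\}$, respectively. Both send $K^*$ to $0$. Moreover, $\Delta$ depends only on $E^\top E$, and $I+\Delta=Z^{-1}$.
\end{lemma}
\begin{proof}
Completing the square turns \eqref{eq:lyap} into $\mathcal R(P_K)+E^\top E=0$, that is,
\begin{equation}\label{eq:ric}
F^\top\Delta+\Delta F-\Delta BB^\top\Delta+E^\top E=0 .
\end{equation}
Since $F$ is Hurwitz, \eqref{eq:ric} has exactly one solution $\Delta(E)\succeq0$ for every $E\in\R^{m\times n}$, and
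\[ \tilde F(E):=F-BB^\top\Delta(E) \]
is Hurwitz. The derivative of \eqref{eq:ric} in $\Delta$ is the Lyapunov operator of $\tilde F$, so $\Delta(E)$ is analytic by the implicit function theorem.

Given $E$, the matrices $P=P^*+\Delta(E)\succeq0$ and $K=E+B^\top P$ satisfy \eqref{eq:lyap}. If $A_Kv=\lambda v$ with $\operatorname{Re}\lambda\ge0$, then \eqref{eq:lyap} gives $Qv=0$ and $Kv=0$, and detectability forces $v=0$. Thus $K\in\mathcal K$ and $P=P_K$, which provides the analytic inverse of $K\mapsto E$.

For any $\Delta\succeq0$, put $S=I-(I+\Delta)^{-1}$. From $\Delta(I-S)=S$ and \eqref{eq:norm}, we get
\begin{multline}\label{eq:lin}
(I-S)(F^\top\Delta+\Delta F-\Delta BB^\top\Delta)(I-S)\\=F^\top S+SF .
\end{multline}
Hence \eqref{eq:ric} is equivalent to $F^\top S+SF+C^\top C=0$ with $C=E(I-S)$, and thus to $S=\Omega$. Since $\Delta\succeq0$ corresponds to $0\preceq S\prec I$, the map $E\mapsto C$ has image $\mathcal C$ and inverse $C\mapsto CZ^{-1}$.
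\end{proof}

\begin{lemma}\label{lem:closed}
With $E_t=C\ee^{Ft}Z_t^{-1}$, we have
\begin{equation}\label{eq:closed}
M=Z^{-1}-Z_T^{-1}=\int_0^TE_t^\top E_t\dd t .
\end{equation}
Furthermore, $E_0=E$ and $\dot E_0=E\tilde F(E)$.
\end{lemma}
\begin{proof}
We have $\dot\Omega_t=F^\top\Omega_t+\Omega_tF$ and $0\preceq\Omega_t\preceq\Omega\prec I$. By \eqref{eq:lin}, the matrix $P^*+Z_t^{-1}-I$ solves the Riccati differential equation, and it starts at $P_K$. It therefore equals $\Pi_t$. Its derivative is $Z_t^{-1}\dot\Omega_tZ_t^{-1}=-E_t^\top E_t$, which proves \eqref{eq:closed}. Finally,
\[
\dot E_0=E(ZF+\dot\Omega_0)Z^{-1}=E(F+F^\top\Omega)Z^{-1},
\]
and $F+F^\top\Omega=FZ-BB^\top\Omega=\tilde FZ$ by \eqref{eq:norm}.
\end{proof}

\begin{remark}\label{rem:limits}
By \eqref{eq:closed}, $e_{K,T}$ tends to the excess LQR cost $\tr(W(P_K-P^*))$ as $T\to\infty$. As $T\to0$, the quotient $e_{K,T}/T$ tends to the Bellman error $\tr(EWE^\top)$. The latter is a positive definite quadratic form in the global coordinate $E$, which confirms the uniqueness statement of \cite[Theorem~1]{gmh} independently of the proof given there.
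\end{remark}

Smoothness and coercivity, two further properties studied in \cite{gmh}, hold at every horizon.

\begin{lemma}\label{lem:coercive}
The function $K\mapsto e_{K,T}$ is analytic and nonnegative on $\mathcal K$, vanishes only at $K^*$, and has compact sublevel sets.
\end{lemma}
\begin{proof}
The first three claims follow from \eqref{eq:closed} and Lemma~\ref{lem:coord}. By \eqref{eq:norm} and controllability,
\[
I-\ee^{FT}\ee^{F^\top T}=\int_0^T\ee^{Ft}BB^\top\ee^{F^\top t}\dd t\succ0 ,
\]
so $\|\ee^{FT}\|<1$. As $\Omega_T=\ee^{F^\top T}\Omega\ee^{FT}$, the matrix $Z_T^{-1}$ is bounded on $\mathcal C$. The set $\mathcal C$ is bounded, and $\tr(WZ^{-1})\to\infty$ at its boundary.
\end{proof}

\begin{remark}
By Lemma~\ref{lem:coercive}, the flow $\dot K=-\nabla_Ke_{K,T}$ stays in $\mathcal K$ for all time. If there is no spurious stationary point, it converges to $K^*$ by LaSalle's principle. On the other hand, every local minimizer of an analytic function is Lyapunov stable for its gradient flow \cite{absil}. A spurious local minimizer therefore keeps an open set of initial gains from converging to $K^*$.
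\end{remark}

The next lemma controls the tail $\Omega_t$.

\begin{lemma}\label{lem:tail}
Let all eigenvalues of $F$ have real part at most $-\alpha$, let $0<\sigma<\alpha$, and put $\kappa=\bigl(\frac{\alpha+\sigma}{\alpha-\sigma}\bigr)^{2n}$. Every real scalar signal $y(t)=c\,\ee^{Ft}x$ satisfies
\[
\int_0^\infty\ee^{2\sigma t}y^2\dd t\le\kappa\int_0^\infty y^2\dd t .
\]
In particular, $\Omega_t\preceq\kappa\,\ee^{-2\sigma t}\,\Omega$ for all $t\ge0$.
\end{lemma}
\begin{proof}
Write $\hat y=\nu/\chi$, where $\chi(s)=\prod_i(s-\lambda_i)$ is the characteristic polynomial of $F$. The signal $z$ with $\hat z(s)=\nu(-s)/\chi(s)$ has $\|z\|=\|y\|$. Since the spectrum is closed under conjugation, for $\operatorname{Re}s=\sigma$ we have
\[
|\hat y(-s)|^2=|\hat z(s)|^2\prod_{i=1}^n\frac{|s-\lambda_i|^2}{|s+\bar\lambda_i|^2}\le\kappa|\hat z(s)|^2 .
\]
Plancherel's theorem gives $\int\ee^{2\sigma t}y^2\le\kappa\int\ee^{-2\sigma t}z^2\le\kappa\|y\|^2$. The last claim follows by summing over the rows $c$ of $C$.
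\end{proof}

\section{Stationary Points of the Integral Bellman Error}
\label{sec:main}
We begin with the gradient in the coordinate $C$.

\begin{proposition}\label{prop:grad}
Let $X=Z^{-1}WZ^{-1}$ and $\Psi=\ee^{FT}Z_T^{-1}Z$. Then $\nabla_Ce_{K,T}=2CY$, where
\begin{equation}\label{eq:Y}
FY+YF^\top+V=0,\qquad V=X-\Psi X\Psi^\top .
\end{equation}
The matrix $\Psi$ is Schur, and $Y\ne0$.
\end{proposition}
\begin{proof}
Differentiating \eqref{eq:closed} gives $de_{K,T}=\tr(V\,d\Omega)=\tr(Y\,d(C^\top C))$, which is the gradient formula. Since $\|\ee^{FT}\|<1$, we have $\ee^{F^\top T}Z\ee^{FT}\prec Z_T$. Together with $Z\preceq Z_T$, this yields
\[ \Psi^\top Z\Psi\prec ZZ_T^{-1}Z\preceq Z . \]
Thus $\Psi$ is Schur and $\tr(ZV)>0$. In particular, $V$ and $Y$ are nonzero.
\end{proof}

\subsection{At Most Two States}

\begin{theorem}\label{thm:two}
If $n\le2$, then $K^*$ is the only stationary point of $e_{K,T}$ on $\mathcal K$, for every $T>0$ and $W\succ0$.
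\end{theorem}
\begin{proof}
Suppose that $CY=0$ and $C\ne0$. As $Y$ is symmetric and nonzero, we must have $n=2$, $\ker C=\operatorname{span}v$ and $Y=\pm vv^\top$ for some $v\ne0$. Then
\begin{equation}\label{eq:V}
X-\Psi X\Psi^\top=\mp\bigl(Fvv^\top+vv^\top F^\top\bigr).
\end{equation}

First, let $Fv$ be parallel to $v$. A nonzero row $c$ of $C$ is then a left eigenvector of $F$, and each $\Omega_t$ is a multiple of $c^\top c$. Hence $c\Psi=\psi c$ with $|\psi|<1$. Multiplying \eqref{eq:V} by $c$ and $c^\top$ gives $(1-\psi^2)cXc^\top=0$, which contradicts $X\succ0$.

Now let $v$ and $Fv$ be independent. Then $(F,C)$ is observable, so $\Omega\succ\Omega_T\succ0$. Consider the inner product $\langle x,y\rangle=x^\top\Omega y$. From $F^\top\Omega+\Omega F=-C^\top C$ and $Cv=0$, we obtain
\[ \langle Fv,x\rangle+\langle v,Fx\rangle=0\quad\text{for all }x . \]
Thus $v$ and $Fv$ are orthogonal, and in the orthonormal basis obtained by normalizing them, the off-diagonal entries of $F$ are opposite. Let $J$ be the reflection with $Jv=-v$ and $JFv=Fv$. Then $JFJ$ is the adjoint of $F$, so $L=\pm J\ee^{FT}$ is self-adjoint for either sign. Moreover,
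\[ \Omega L^2=L^\top\Omega L=\Omega_T\prec\Omega . \]
Consequently, the eigenvalues of $L$ lie in $(-1,1)$, and the symmetric matrix $\Omega L$ satisfies $\Omega L\succ-\Omega\succ-I$. The factorization
\[ Z_T-ZL=(I+\Omega L)(I-L) \]
now shows that
\[
\det(I\mp J\Psi)=\det(I-Z_T^{-1}ZL)>0 .
\]
Since also $\det(J\Psi)<0$, the characteristic polynomial of $J\Psi$ has one root in $(-1,0)$ and one in $(0,1)$. So both $\Psi$ and $J\Psi$ are Schur.

We finish with the scaling criterion of \cite{mills}. Express $\Psi$ and \eqref{eq:V} in the basis $(v,\rho Fv)$ with $\rho>0$, in which $J=\operatorname{diag}(-1,1)$. If $\Psi_{12}\Psi_{21}\ne0$, choose $\rho$ such that $|\Psi_{12}|=|\Psi_{21}|$. Then $\Psi$ or $J\Psi$ is symmetric, whence $\|\Psi\|<1$. If $\Psi$ is triangular, a suitable $\rho$ makes its off-diagonal part small, and again $\|\Psi\|<1$. In this basis, the left side of \eqref{eq:V} has positive trace, while the right side has zero diagonal. This is a contradiction.
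\end{proof}

\subsection{Short Horizons}
With three states, there is room for a test state $x$ with $E_0x=\dot E_0x=0$ at a prescribed gain. Such a state contributes only $O(T^5)$ to the error at that gain, and we will arrange for nearby gains to be much more expensive.

Let $u_1$ be the first unit vector of $\R^m$. For a row vector $c$, put $\bar E=u_1c$ and
\[
c'=c\,\tilde F(\bar E),\qquad c''=c\,\frac{\mathrm d}{\mathrm dr}\tilde F(r\bar E)\Big|_{r=1}.
\]
We call $c$ \emph{regular} if $c,c',c''$ are linearly independent.

\begin{lemma}\label{lem:regular}
If the minimal polynomial of $F$ has degree $d\ge3$, then every $c$ outside a closed set of measure zero is regular.
\end{lemma}
\begin{proof}
The Gram determinant of $c,c',c''$ is analytic in $c$, so it suffices to find one regular vector. Take $c=\rho c_0$ and let $\rho\to0$. By \eqref{eq:ric},
\[
\Delta=\rho^2\int_0^\infty\ee^{F^\top t}c_0^\top c_0\ee^{Ft}\dd t+O(\rho^4).
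\]
Hence $c'/\rho\to c_0F$ and $c''/\rho^3\to-2c_0N$, where
\[
N=\int_0^\infty k(t)\ee^{Ft}\dd t,\qquad k(t)=c_0\ee^{Ft}BB^\top c_0^\top .
\]
The matrix $N$ is a polynomial in $F$. The vectors $c_0,c_0F,c_0N$ are therefore independent if (i) $c_0,c_0F,\dots,c_0F^{d-1}$ are independent and (ii) $N\notin\operatorname{span}(I,F)$. Each condition fails on an algebraic set of $c_0$, and (i) holds for some $c_0$. It remains to show that (ii) holds for some, possibly different, $c_0$.

Choose an $F$-invariant space of row vectors of dimension $d_0\in\{1,2\}$ with $d_0+1<d$. This is possible because $F$ has a real eigenvalue when $d=3$. By controllability, this space contains a $c_0$ with $c_0B\ne0$, so $k(0)>0$. Then $\hat k=\nu/q$, where $q$ is a Hurwitz polynomial of degree $d_0$, $\nu\ne0$ and $\deg\nu<d_0$. We have $N=\nu(-F)q(-F)^{-1}$. If $N=\beta_0I+\beta_1F$, then the nonzero polynomial $\nu(-s)-(\beta_0+\beta_1s)q(-s)$ annihilates $F$. Its degree is less than $d$, which is impossible.
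\end{proof}

\begin{theorem}\label{thm:short}
Let the minimal polynomial of $F$ have degree at least three. Then there are $\bar K\in\mathcal K\setminus\{K^*\}$ and $T_0>0$ such that, for every $T\in(0,T_0)$, some $W\succ0$ makes $\bar K$ a local minimizer of $e_{K,T}$.

For $m=1$, the hypothesis is equivalent to $n\ge3$. In this case, $\bar K$ can be any gain outside a relatively closed subset of $\mathcal K$ of measure zero, with $T_0$ depending on $\bar K$, and the Hessian at $\bar K$ is positive definite.
\end{theorem}
\begin{proof}
Let $c$ be regular, and let $\bar K$ be the gain with coordinate $\bar E=u_1c$. Choose a basis $v_1,\dots,v_n$ whose dual basis begins with $c,c',c''$, and let $\mathcal I=\{1,\dots,n\}\setminus\{1,3\}$. For a parameter $a\in\R^n$, define
\begin{align*}
x_1&=T^2v_1,\qquad x_j=Tv_j+T^2a_jv_1\quad(j\in\mathcal I),\\
x_3&=v_3+Ta_1v_2+T^2a_3v_1 .
\end{align*}
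These test states are independent for $T>0$. For $\xi_1\in\R$ and $\xi_2,\dots,\xi_n\in\R^m$, define $E$ by
\begin{align*}
Ev_1&=(1+T\xi_1)u_1,\qquad Ev_j=T\xi_j\quad(j\in\mathcal I),\\
Ev_3&=T^2\xi_3 .
\end{align*}
At $T=0$, this is $\bar E$. With $y_j(s)=T^{-2}E_{Ts}x_j$, formula \eqref{eq:closed} becomes
\[
T^{-5}e_{K,T}=\sum_{j=1}^n\int_0^1\|y_j(s)\|^2\dd s=:\mathcal F(\xi,a,T).
\]

By Lemma~\ref{lem:closed}, $E_t=E+tE\tilde F(E)+t^2H(E,t)$ with $H$ analytic near $(\bar E,0)$. For $E=\bar E$, only the first row of $E_t$ is nonzero, so $H(\bar E,0)v_3=hu_1$ with $h\in\R$. Since $c'v_3=0$ and $c''v_3=1$,
\[
E\tilde F(E)v_3=T\bigl(\xi_1u_1+\ell(\xi_{\mathcal I})\bigr)+O(T^2),
\]
where $\ell$ is a linear function of $\xi_{\mathcal I}=(\xi_j)_{j\in\mathcal I}$. Substituting, we see that the analytic functions $E_{Ts}x_j$ are divisible by $T^2$. Thus the $y_j$ and $\mathcal F$ extend analytically to $T=0$, where
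\begin{align*}
y_1&=u_1,\qquad y_j=\xi_j+\bar y_ju_1\quad(j\in\mathcal I),\\
y_3&=\xi_3+a_1\xi_2+s\bigl(\xi_1u_1+\ell(\xi_{\mathcal I})\bigr)+\bar y_3u_1 ,
\end{align*}
with $\bar y_j=a_j+\delta_{2j}s$ for $j\in\mathcal I$ and $\bar y_3=a_3+a_1s+hs^2$. The linear part of $\xi\mapsto(y_j)_j$ is injective. Hence $\mathcal F(\cdot,a,0)$ has a positive definite Hessian for every $a$.

Next, we choose $a$ so that $\xi=0$ is stationary. Changing the sign of a row of $E$ does not change the error. The derivatives at $\xi=0$ in the directions of rows $2,\dots,m$ therefore vanish for all $a$ and $T$. There remain the $n$ derivatives with respect to $\xi_1$, the first entry of $\xi_3$, and the first entries of $\xi_j$ for $j\in\mathcal I$. At $\xi=0$ and $T=0$, they form the vector $2S(a)b(a)$, where $S(a)$ is unit lower triangular and
\[
b(a)=\Bigl(\int_0^1s\bar y_3,\ \int_0^1\bar y_3,\ \Bigl(\int_0^1\bar y_j\Bigr)_{j\in\mathcal I}\Bigr).
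\]
The map $b$ is affine and invertible. At its zero, the $n$ derivatives vanish and have an invertible Jacobian in $a$. The implicit function theorem yields a continuous $a(T)$ such that $\xi=0$ is stationary for all small $T$. By continuity, the Hessian in $\xi$ remains positive definite.

For fixed $T>0$, the variable $\xi$ is an affine coordinate on $\{E:Ev_1\in\R u_1\}$. If $m=1$, this is the whole space. Moreover, controllability then makes $F$ cyclic, so its minimal polynomial has degree $n$. The claims for $m=1$ follow from Lemmas~\ref{lem:coord} and~\ref{lem:regular}. If $m>1$, every $E$ near $\bar E$ is moved into this subspace by an orthogonal left factor near $I$. This leaves $E^\top E$ and the error unchanged, so $\bar K$ is again a local minimizer.
\end{proof}

The phenomenon also occurs with identity weights and the standard test states of \cite{gmh}.

\begin{corollary}\label{cor:std}
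Let $n\ge3$, $m=1$, $Q=W=I$ and $R=1$. For every $T>0$, there is a nonempty open set of plants $(A,B)$ for which $e_{K,T}$ has a spurious strict local minimizer.
\end{corollary}
\begin{proof}
Take a single-input instance of Theorem~\ref{thm:short} with $R=1$. Rescale time to obtain the given $T$, and change the state coordinates to obtain $W=I$. By Lemmas~\ref{lem:coord} and~\ref{lem:closed}, the error as a function of $K-K^*$ depends on $(A,Q)$ only through $F$. For small $\rho>0$, the implicit function theorem gives a symmetric solution of
\[ F^\top P+PF+PBB^\top P+\rho^2I=0 . \]
The plant $(F+BB^\top P,B)$ with $Q=\rho^2I$ has the same optimal closed loop $F$. Scaling the state by $\rho$ gives $Q=I$ and multiplies $W$ by an irrelevant constant. Finally, a minimizer with positive definite Hessian persists under small changes of $(A,B)$.
\end{proof}

\begin{remark}
The weight in Theorem~\ref{thm:short} depends on $T$, and its condition number is of order $T^{-4}$. Some dependence is unavoidable when the plant and $\bar K$ are fixed. Indeed, for fixed $W$, the gradient of $e_{K,T}/T$ at $\bar K$ tends to that of the Bellman error, which is nonzero by Remark~\ref{rem:limits}.
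\end{remark}

\subsection{Long Horizons}

\begin{theorem}\label{thm:long}
Let all eigenvalues of $F$ have real part at most $-\alpha<0$. If $T\ge(2n+n^{1/3})/\alpha$, then $K^*$ is the only stationary point of $e_{K,T}$ on $\mathcal K$, for every $W\succ0$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:tail} with $\sigma=\rho\alpha$ and $\rho=\frac12n^{-1/3}$. Since $\log\frac{1+\rho}{1-\rho}\le2\rho+\rho^3$ for $\rho\le\frac12$, we have
\[
\log(\kappa\ee^{-2\sigma T})\le2n\rho^3-2\rho n^{1/3}=-\tfrac34<-\log2 .
\]
Thus $2\Omega_T\preceq\Omega\prec I$. With $\phi(x)=x/(1-x)^2$, the derivative of the error along $r\mapsto\sqrt r\,C$ at $r=1$ is
\begin{equation}\label{eq:radial}
\tr\bigl(W(\phi(\Omega)-\phi(\Omega_T))\bigr).
\end{equation}
The function $\psi(x)=x/(1-x)$ is operator monotone on $[0,1)$. It satisfies $\psi\le\phi$ there, and $2\phi(x)\le\psi(2x)$ on $[0,\frac12)$. Therefore,
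\[
2\phi(\Omega_T)\preceq\psi(2\Omega_T)\preceq\psi(\Omega)\preceq\phi(\Omega).
\]
So \eqref{eq:radial} is at least $\frac12\tr(W\phi(\Omega))$, which is positive for $C\ne0$.
\end{proof}

\begin{remark}
Every plant has one weight that works at all horizons, namely $W=G$. Under \eqref{eq:norm}, this weight is $I$, and \eqref{eq:radial} equals $\sum_{k\ge1}k\tr(\Omega^k-\Omega_T^k)\ge e_{K,T}$, because every term is nonnegative. However, $G$ depends on the unknown gain $K^*$.
\end{remark}

We now show that the factor $2$ in Theorem~\ref{thm:long} is optimal.

\begin{theorem}\label{thm:sharp}
For every $\tau\in(0,1)$, there is an $n_0$ with the following property. If $m=1$, $n\ge n_0$, all eigenvalues of $F$ equal $-\alpha$, and $T=2\tau n/\alpha$, then $e_{K,T}$ has a spurious local minimizer for some $W\succ0$.
\end{theorem}

After time is rescaled so that $\alpha=2n$, the all-pass filter with the poles of $F$ tends to a unit delay. We first construct test states for this limit and then transfer them to finite $n$.

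Let $\mathcal X=L^2((0,\infty),t\dd t)$. For $\gamma\in\mathcal X$ and $t\ge0$, define the Hankel operators
\[
(\Gamma_tz)(r)=\int_0^\infty\gamma(t+r+s)z(s)\dd s,\qquad\Gamma=\Gamma_0 ,
\]
on $L^2$. They are self-adjoint, and
\begin{gather}
\tr\Gamma_t^2=\int_t^\infty(s-t)\gamma(s)^2\dd s,\label{eq:hs}\\
\langle z,(\Gamma^2-\Gamma_T^2)z\rangle=\int_0^T(\Gamma z)^2\dd r .\label{eq:cut}
\end{gather}
In particular, $\|\Gamma_T\|\le\|\Gamma\|\le\|\gamma\|_{\mathcal X}$. If $\|\Gamma\|<1$, we set
\[
\mathcal M(\gamma)=(I-\Gamma^2)^{-1}-(I-\Gamma_T^2)^{-1}\succeq0 .
\]

\begin{lemma}\label{lem:limit}
Let $T,\varepsilon\in(0,1)$ and $\eta=1-T$. Let $\mathcal N$ be the orthogonal complement of $w(s)=\cos\varepsilon s$ in $L^2(0,\eta)$, and let $\bar\gamma$ equal $\varepsilon$ on $(0,1)$ and $0$ elsewhere. Suppose that $\|\gamma\|_{\mathcal X}<1$ and $\gamma=0$ on $(1,\infty)$. Then $\mathcal M(\gamma)$ vanishes on $\mathcal N$ if and only if $\gamma\in\{0,\bar\gamma,-\bar\gamma\}$.
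\end{lemma}
\begin{proof}
The range of $\Gamma_T$ lies in $L^2(0,\eta)$, so $I-\Gamma_T^2$ restricts to an invertible self-adjoint operator on this space. As $\xi$ runs through $\mathcal N$, the vector $z=(I-\Gamma_T^2)^{-1}\xi$ runs through the orthogonal complement in $L^2(0,\eta)$ of
\[ \varphi=(I-\Gamma_T^2)w\ne0 . \]
The equation $\mathcal M(\gamma)\xi=0$ is equivalent to $(\Gamma^2-\Gamma_T^2)z=0$. By \eqref{eq:cut}, this says that $\Gamma z$, which is continuous on $(0,\infty)$, vanishes on $(0,T)$. Hence $\mathcal M(\gamma)$ vanishes on $\mathcal N$ if and only if there is a continuous function $a$ with
\begin{equation}\label{eq:sep}
\gamma(t+\cdot)=a(t)\varphi\ \text{ on }(0,\eta),\qquad 0<t<T .
\end{equation}

If $a\equiv0$, then $\gamma=0$. Otherwise, \eqref{eq:sep} implies $a'(t)\varphi(s)=a(t)\varphi'(s)$ in the sense of distributions. Testing against a function of $t$ that does not annihilate $a$ gives $\varphi'=\lambda\varphi$ for some $\lambda\in\R$. The intervals $(t,t+\eta)$ cover $(0,1)$, so $\gamma'=\lambda\gamma$ there. For $\gamma\ne0$, condition \eqref{eq:sep} is thus equivalent to the existence of $b\ne0$ and $\lambda$ with
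\[
\gamma(t)=b\,\ee^{\lambda(t-1)}\text{ on }(0,1),\qquad\varphi'=\lambda\varphi .
\]

For such an exponential $\gamma$ and any continuous $f$ on $[0,\eta]$, differentiation gives
\[ (\Gamma_Tf)'(s)=\lambda(\Gamma_Tf)(s)-bf(\eta-s). \]
Put $f=\Gamma_Tw$, so that $f(\eta)=0$. The function $\zeta=\varphi'-\lambda\varphi$ equals $w'-\lambda w+bf(\eta-\cdot)$. It satisfies
\[
\zeta(0)=-\lambda,\qquad\zeta'+\lambda\zeta=(b^2-\varepsilon^2-\lambda^2)w .
\]
Therefore, $\zeta\equiv0$ if and only if $\lambda=0$ and $b=\pm\varepsilon$.
\end{proof}

\begin{proof}
(Theorem~\ref{thm:sharp}.) Rescale time so that $\alpha=2n$ and $T=\tau$, and impose \eqref{eq:norm}. We use the objects of Lemma~\ref{lem:limit} with $\varepsilon^2=T/20$.

\emph{Step 1: the error as a function of $\gamma$.}
By controllability, $C\mapsto\gamma(t)=C\ee^{Ft}B$ is a linear bijection onto
\[ \mathcal H_n=\{p(t)\ee^{-2nt}:p\text{ a polynomial},\ \deg p<n\}. \]
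Define $U:L^2\to\R^n$ by $Uz=\int_0^\infty\ee^{Fs}Bz(s)\dd s$. Then $UU^*=I$ and $(\Gamma z)(t)=C\ee^{Ft}Uz$, so $\Gamma_t^2=U^*\Omega_tU$. For $C\in\mathcal C$, \eqref{eq:closed} gives
\begin{equation}\label{eq:transfer}
\mathcal M(\gamma)=U^*MU,\qquad\tr\Omega_t=\tr\Gamma_t^2 .
\end{equation}
For fixed $\sigma$, the constant $\kappa$ of Lemma~\ref{lem:tail} tends to $\ee^{2\sigma}$ as $n\to\infty$. Since $\sigma$ is arbitrary, for each $t>1$ there are numbers $\vartheta_n(t)\to0$ with
\begin{equation}\label{eq:theta}
\Omega_t\preceq\vartheta_n(t)\,\Omega\quad\text{for all }C .
\end{equation}
We have $\|E_t\|\ge\|C\ee^{Ft}\|$, and the latter is nonincreasing in $t$ by \eqref{eq:norm}. Hence, for large $n$ and all $C\in\mathcal C$,
\begin{equation}\label{eq:lower}
\tr M\ge\tfrac T2\tr(\Omega-\Omega_2)\ge\tfrac T4\|\gamma\|_{\mathcal X}^2 .
\end{equation}
Conversely, if $\|\gamma\|_{\mathcal X}^2=\tr\Omega\le\frac12$, then $C\in\mathcal C$ and
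\begin{equation}\label{eq:upper}
\tr M\le\tr(Z^{-1}-I)\le2\|\gamma\|_{\mathcal X}^2 .
\end{equation}

\emph{Step 2: the weight.}
Define $\gamma_n\in\mathcal H_n$ by
\[
\hat\gamma_n(s)=\varepsilon\,\frac{1-\theta_n(s)}{s},\qquad\theta_n(s)=\Bigl(\frac{2n-s}{2n+s}\Bigr)^n .
\]
On the imaginary axis, $\theta_n(i\omega)\to\ee^{-i\omega}$ and $|1-\theta_n(i\omega)|\le\min\{2,|\omega|\}$. By dominated convergence, $\gamma_n\to\bar\gamma$ in $L^2$. Lemma~\ref{lem:tail} with $\sigma=1$ bounds $\int\ee^{2t}\gamma_n^2$ uniformly, so the convergence also holds in $\mathcal X$. Thus $\mathcal M(\gamma_n)\to\mathcal M(\bar\gamma)$ in norm.

Let $\xi_1,\xi_2,\dots$ be an orthonormal basis of $\mathcal N$, and put
\[ \mathcal P(\gamma)=\sum_{j\ge1}2^{-j}\langle\xi_j,\mathcal M(\gamma)\xi_j\rangle . \]
By Lemma~\ref{lem:limit}, $\mathcal P(\gamma_n)\to0$. Choose positive numbers $\Lambda_n\to\infty$ with $\Lambda_n\mathcal P(\gamma_n)\to0$, and take
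\[
W=I+\Lambda_n\sum_{j\ge1}2^{-j}(U\xi_j)(U\xi_j)^\top\succ0 .
\]
By \eqref{eq:transfer}, $e_{K,T}=\tr\mathcal M(\gamma)+\Lambda_n\mathcal P(\gamma)$. This function of $\gamma\in\mathcal H_n$ is the same for all plants in the theorem, so $n_0$ will depend only on $\tau$.

Let $\mathcal L_n\subset\mathcal H_n$ be the sublevel set $\{e_{K,T}\le T/16\}$, which is compact by Lemma~\ref{lem:coercive}. For large $n$, it lies in the ball $\|\gamma\|_{\mathcal X}\le\frac12$ by \eqref{eq:lower}. It also contains $\gamma_n$ by \eqref{eq:upper}, because $2\|\bar\gamma\|_{\mathcal X}^2=\varepsilon^2<T/16$.

\emph{Step 3: a barrier.}
The functional $\ell(\gamma)=\int_0^1t\gamma(t)\dd t$ is bounded on $\mathcal X$, and $\ell(\bar\gamma)=\varepsilon/2$. We claim that $\ell\ne\varepsilon/4$ on $\mathcal L_n$ for all large $n$. Otherwise, along a subsequence, there are $g_n\in\mathcal L_n$ with $\ell(g_n)=\varepsilon/4$ that converge weakly in $\mathcal X$ to some $g$. Then $\|g\|_{\mathcal X}\le\frac12$ and $\ell(g)=\varepsilon/4$. By \eqref{eq:hs}, \eqref{eq:transfer} and \eqref{eq:theta}, $g=0$ on $(1,\infty)$.

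Let $\Gamma^{(n)}$ and $\Gamma$ be the Hankel operators of $g_n$ and $g$, and let $z$ be continuous with compact support in $(0,\infty)$. The functions $\Gamma^{(n)}z$ are uniformly bounded, and they converge pointwise to $\Gamma z$ by weak convergence. Their tails are uniformly small, since
\[
\int_r^\infty(\Gamma^{(n)}z)^2\le\|z\|_{L^1}^2\int_r^\infty g_n^2\le\frac{\|z\|_{L^1}^2}{4r}.
\]
Hence $\Gamma^{(n)}z\to\Gamma z$ in $L^2$. All these operators have norm at most $\frac12$, so $\Gamma^{(n)}\to\Gamma$ strongly. The same holds for the shifted operators $\Gamma^{(n)}_T$, and the Neumann series gives $\mathcal M(g_n)\to\mathcal M(g)$ strongly.

Since $\mathcal P(g_n)\le1/\Lambda_n\to0$, we obtain $\langle\xi_j,\mathcal M(g)\xi_j\rangle=0$ for all $j$. As $\mathcal M(g)\succeq0$, it vanishes on $\mathcal N$. Lemma~\ref{lem:limit} now gives $\ell(g)\in\{0,\pm\varepsilon/2\}$, a contradiction.

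\emph{Step 4: the minimizer.}
For large $n$, the compact set $\mathcal L_n\cap\{\ell\ge\varepsilon/4\}$ contains $\gamma_n$ and lies in the open set $\{\ell>\varepsilon/4\}$. A minimizer of the error over this compact set is also a minimizer over all stabilizing gains in the open set. It is therefore a local minimizer, and it is spurious because $\ell(0)=0$.
\end{proof}

Theorem~\ref{thm:sharp} applies to the chain of $n$ integrators with $R=1$ and
\begin{equation}\label{eq:chain}
Q=\operatorname{diag}\Bigl(\tbinom nk\alpha^{2(n-k)}\Bigr)_{k=0}^{n-1}.
\end{equation}
Indeed, the return difference identity \cite{anderson} gives $\chi(s)\chi(-s)=(\alpha^2-s^2)^n$ for the characteristic polynomial $\chi$ of $F$. The four theorems thus yield the following threshold.

\begin{corollary}\label{cor:threshold}
Consider all problems with $n$ states that satisfy Assumption~\ref{ass} and whose optimal closed-loop poles have real part at most $-\alpha<0$. Let $T_n$ be the supremum of the horizons at which one of them has a spurious stationary point for some $W\succ0$, with $\sup\emptyset=0$. Then $T_n=0$ if and only if $n\le2$, and
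\[ \lim_{n\to\infty}\alpha T_n/n=2 . \]
\end{corollary}

\section{Example}
\label{sec:ex}
We illustrate Theorem~\ref{thm:short} by an exact computation for the triple integrator
\[
A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\0\\1\end{bmatrix},
\]
with $Q=\operatorname{diag}(1,3,3)$ and $R=1$. This is \eqref{eq:chain} with $\alpha=1$, and $K^*=[1\ \ 3\ \ 3]$. Regularity does not depend on the state coordinates, so we keep the original ones.

Let $c=\frac32[0\ \ {-1}\ \ 1]$. Substitution into $\mathcal R(P_K)+E^\top E=0$ shows that the gain with $E=rc$ has the value matrix
\[
P_K=\begin{bmatrix}p&p&1\\p&2p^2-2p-4&p\\1&p&p\end{bmatrix},\quad p=1+\sqrt{4+\tfrac94r^2}.
\]
At $r=1$, we get $p=\frac72$ and $\bar K=[1\ \ 2\ \ 5]$, together with
\[
c'=-\tfrac34[2\ \ 7\ \ 9],\qquad c''=-\tfrac{27}{20}[0\ \ 1\ \ 1].
\]
Thus $c$ is regular, and $\bar K$ is a strict local minimizer for each small $T$ and suitable test states.

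The vector $v_3$ of the proof is parallel to $v=[-8\ \ 1\ \ 1]^\top$. Along the curve $E=rc$,
\[
v^\top Mv=\tfrac34T^3r^2(7-2p)^2+O(T^4).
\]
The leading term is a double well that vanishes at $K^*$ ($r=0$) and at $\bar K$ ($r=1$). By Theorem~\ref{thm:long}, no choice of test states produces a spurious stationary point for this plant once $T\ge6+3^{1/3}$.

\section{Conclusion}
\label{sec:conc}
For controllable plants with detectable cost, the integral Bellman error is analytic and coercive at every horizon. Uniqueness of the stationary point for arbitrary test states holds at all horizons for $n\le2$, and it fails at short horizons for every single-input plant of higher order. In the worst case, it is restored only beyond a horizon of $(2+o(1))n/\alpha$.

Our counterexamples adapt the test states to the plant and the horizon, or the plant to the test states, and the proof of Theorem~\ref{thm:sharp} gives no explicit $n_0$. We leave open whether a fixed plant with fixed test states can have spurious minima at arbitrarily short horizons. We also do not classify multi-input plants with $n\ge3$ whose optimal closed loop has a minimal polynomial of degree at most two.

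\begin{thebibliography}{99}
\bibitem{gmh} A. Gie{\ss}ler, A. J. Malan, and S. Hohmann, ``Bridging continuous-time LQR and reinforcement learning via gradient flow of the Bellman error,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2025. arXiv:2506.09685.
\bibitem{vrabie} D. Vrabie, K. G. Vamvoudakis, and F. L. Lewis, \emph{Optimal Adaptive Control and Differential Games by Reinforcement Learning Principles}. IET, 2012.
\bibitem{gth} A. Gie{\ss}ler, F. Th\"ommes, and S. Hohmann, ``Data-driven continuous-time LQR: Linking reinforcement learning and behavioral system theory,'' arXiv:2604.27922, 2026.
\bibitem{bertsekas} D. P. Bertsekas, ``Model predictive control and reinforcement learning: A unified framework based on dynamic programming,'' arXiv:2406.00592, 2024.
\bibitem{fazel} M. Fazel, R. Ge, S. M. Kakade, and M. Mesbahi, ``Global convergence of policy gradient methods for the linear quadratic regulator,'' in \emph{Proc. ICML}, 2018.
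\bibitem{bu} J. Bu, A. Mesbahi, and M. Mesbahi, ``Policy gradient-based algorithms for continuous-time linear quadratic control,'' arXiv:2006.09178, 2020.
\bibitem{mohammadi} H. Mohammadi, A. Zare, M. Soltanolkotabi, and M. R. Jovanovi\'c, ``Convergence and sample complexity of gradient methods for the model-free linear quadratic regulator problem,'' arXiv:1912.11899, 2019.
\bibitem{sontag} E. D. Sontag, ``Some remarks on gradient dominance and LQR policy optimization,'' arXiv:2507.10452, 2025.
\bibitem{shakeri} S. Shakeri, P. Baranyi, and M. Mesbahi, ``Hidden star-convexity in policy optimization for gain-scheduled LQR: Extended version,'' arXiv:2608.02493, 2026.
\bibitem{zheng} Y. Zheng and Y. Tang, ``No spurious local minima in full-order linear quadratic Gaussian control,'' arXiv:2609.32875, 2026.
\bibitem{geist} M. Geist, B. Piot, and O. Pietquin, ``Is the Bellman residual a bad proxy?'' in \emph{Proc. NeurIPS}, 2017.
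\bibitem{lee} D. Lee and H. Yang, ``Bellman residual minimization for control: Geometry, stationarity, and convergence,'' arXiv:2601.18840, 2026.
\bibitem{efroni} Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor, ``Multiple-step greedy policies in approximate and online reinforcement learning,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{callier} F. M. Callier, J. Winkin, and J. L. Willems, ``Convergence of the time-invariant Riccati differential equation and LQ-problem: Mechanisms of attraction,'' \emph{Int. J. Control}, 1994.
\bibitem{kailath} T. Kailath, ``Some new algorithms for recursive estimation in constant linear systems,'' \emph{IEEE Trans. Inf. Theory}, 1973.
\bibitem{mills} W. L. Mills, C. T. Mullis, and R. A. Roberts, ``Digital filter realizations without overflow oscillations,'' \emph{IEEE Trans. Acoust., Speech, Signal Process.}, 1978.
\bibitem{erdelyi} T. Erd\'elyi, ``Inequalities for exponential sums,'' \emph{Sbornik: Mathematics}, 2017.
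\bibitem{lancaster} P. Lancaster and L. Rodman, \emph{Algebraic Riccati Equations}. Clarendon Press, 1995.
\bibitem{absil} P.-A. Absil and K. Kurdyka, ``On the stable equilibrium points of gradient systems,'' \emph{Systems \& Control Letters}, 2006.
\bibitem{anderson} B. D. O. Anderson and J. B. Moore, \emph{Optimal Control: Linear Quadratic Methods}. Dover, 2007.
\end{thebibliography}

\end{document}
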